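# Deterministic Refunds Are Approximately Optimal for Buyers with Bounded Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller with no production cost and a buyer who privately knows the distribution of her value, but learns the value itself only after purchase. We determine how much revenue the seller can lose by using a deterministic refund menu instead of the optimal randomized mechanism. Suppose that there are finitely many buyer types and that each type's value, conditioned on being positive, has second moment at most $\kappa$ times its squared mean. Then the worst-case revenue ratio is $\ln\kappa+2\ln\ln\kappa+O(1)$ as $\kappa\to\infty$. The upper bound needs no ordering of the types and does not depend on their number. The lower bound holds even for stochastically ordered types. The ratio is at most $10.2$ when each type's positive values have a monotone hazard rate. Under that assumption, sequential deterministic refund menus are also a $23$-approximation for any number of independent buyers under a matroid constraint. Finally, if the moment bound holds without conditioning, one nonrefundable price is an $O(1+\log\kappa)$-approximation for a single buyer, even against a seller who designs the buyer's private signals over many rounds.

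**Keywords:** Return policies · Sequential screening · Deterministic mechanism design · Approximate optimality.

## 1 Introduction

A customer who orders a coat online knows roughly what a good coat is worth to her and how often coats fit her. She finds out about this particular coat only when it arrives. Retailers, hotels and airlines serve such customers with menus of prices and refunds, and the refunds on these menus are fixed amounts. Theory does not recommend this. Outside of special cases, a seller can earn more by making the refund a lottery [16].

Alaei, Chawla, Huang, Makhdoumi and Malekian [2] take determinism as a constraint and compute the best deterministic menu when buyer types are ordered by first-order stochastic dominance. This leaves open whether the best deterministic menu is any good. How much of the optimal revenue does it earn, and which feature of the market decides the answer?

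We study this question in the sequential screening model of [2,10]. The buyer first learns her type, which is a distribution over values, and chooses a contract. She then learns her value and keeps or returns the item. We allow an arbitrary finite set of types, so the problem is multidimensional. As in [2], the seller has no production cost.

Our main result is an **approximation guarantee for deterministic refund menus that is tight up to an additive constant**. It depends only on how uncertain each buyer is about her own value, given that the item is of use to her. Differences between buyers play no role.

The proof has two steps. We first bound every type's payment in an arbitrary mechanism by an increment of one monotone function of two variables. We then read a level set of that function as a list of fees and refunds, and show that a random rescaling of this list collects the increment.

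*Dispersion.* We say that the item *fits* when its value is positive. An instance has dispersion at most $\kappa$ if every type satisfies $\mathbb E[v^2\mid v>0]\le\kappa\,\mathbb E[v\mid v>0]^2$. The probability of fit and the scale of the value may vary arbitrarily across types. If the value given fit has a monotone hazard rate (MHR), as uniform, exponential and truncated normal values do, then $\kappa=2$ suffices.

Let $\Gamma(\kappa)$ be the worst ratio of optimal to deterministic revenue over these instances. Theorems 1 and 2 show that
$$\Gamma(\kappa)\le 9.23+\tfrac43\ln\kappa\ \text{ for all }\kappa\ge1,\qquad \Gamma(\kappa)=\ln\kappa+2\ln\ln\kappa+O(1)\ \text{ as }\kappa\to\infty .$$
The lower bound uses ordered types, so ordering improves the worst case by at most an additive constant. When fit is the only uncertainty, that is, $\kappa=1$, we improve the upper bound to $e$ (Theorem 3). We do not claim that the constants for small $\kappa$ are tight.

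*Many buyers.* A returned item can be sold again. For independent buyers and a matroid supply constraint, we approach the buyers one at a time with deterministic menus. If the moment bound holds for every upper tail of every type, this is an $O(1+\log\kappa)$-approximation to the optimal Bayesian mechanism. The factor is below $23$ in the MHR case (Theorem 4).

*Connections with information design.* The authors of [2] ask how refunds interact with information disclosure. We bound what the two can achieve together when the seller chooses experiments and only the buyer sees their outcomes. If $\mathbb E[v^2]\le\kappa\,\mathbb E[v]^2$ for every type, a nonrefundable price is an $O(1+\log\kappa)$-approximation to every such mechanism. The factor is below $5.4$ for MHR values that always fit (Theorem 5).

### 1.1 Related literature

Sequential screening was introduced by Courty and Li [10] and extended in [12,18]. These papers solve a relaxed problem and impose regularity conditions under which its solution is incentive compatible. The approach can fail [4], and Li and Shi [16] characterize when randomization then helps under a strengthened dominance order. Yang [21] gives ordering conditions under which a nonrefundable price is optimal, and [14,19] derive simple refund contracts from worst-case objectives.

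On the computational side, [2] gives dynamic programs for ordered types, and [22] announces NP-hardness and an approximation scheme for deterministic menus. Both measure performance against the best deterministic menu. Theorem 1 converts any such guarantee into one against all mechanisms. We know of no earlier bound on this ratio for unordered types that is independent of both the number of types and the range of values.

Our paper also relates to work on the power of lotteries. With several items and correlated values, the advantage of randomization is unbounded [5,13]. It is also unbounded when two items are sold on consecutive days with ex post participation [17]. Bounded ratios are known against buy-many mechanisms [5,9], including a constant for ordered items [8]. Our benchmark has no buy-many restriction.

We borrow several tools. The identity that turns a drop in utility into the revenue of a randomly scaled menu is from Chawla, Teng and Tzamos [9, Lemma 3.1], who build on [5]. Equal-revenue distributions at separated scales are standard in lower bounds [13,17]. The passage from one buyer to many follows the ex ante relaxation of [1,7,20].

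## 2 Problem Formulation

*Buyer types and values.* A risk-neutral buyer has a private type $t$, drawn with probability $f(t)$ from a finite set $T$. Her value $v\ge0$ is then drawn from a distribution $G_t$ with a finite second moment. We write $\mathbb E_t$ for expectation under $G_t$, and we discard types whose value is always zero. Types are *ordered* if they form a chain under first-order stochastic dominance. None of our upper bounds assumes this.

**Definition 1 (Dispersion).** Let $\kappa\ge1$. An instance has

- *dispersion* at most $\kappa$ if $\mathbb E_t[v^2\mid v>0]\le\kappa\,\mathbb E_t[v\mid v>0]^2$ for all $t$;
- *tail dispersion* at most $\kappa$ if $\mathbb E_t[v^2\mid v>c]\le\kappa\,\mathbb E_t[v\mid v>c]^2$ for all $t$ and all $c\ge0$ with $G_t(c)<1$;
- *total dispersion* at most $\kappa$ if $\mathbb E_t[v^2]\le\kappa\,\mathbb E_t[v]^2$ for all $t$.

Each of the last two conditions implies the first.

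*Settings of interest.*

- **Binary fit.** Each type has one positive value, which occurs with a type-dependent probability. The tail dispersion is $1$.
- **MHR given fit.** For each type, the value conditioned on $v>0$ has a log-concave survival function. Such a variable has second moment at most twice its squared mean [3], and the class is closed under conditioning on $v>c$. So the tail dispersion is at most $2$.
- **Uniformly distributed item types.** The value is a function of $t$ and of one of $k$ equally likely item types, as in [2]. All three dispersions are at most $k$.

### 2.1 Return policy and refund mechanisms

In Phase 1 the buyer reports a type. In Phase 2 she learns her value and reports a value. After reports $(t,v)$ she keeps the item with probability $z(t,v)$, and her expected payment net of refunds is $\tau(t,v)$. The best utility available to a buyer with value $v\ge0$ after reporting $t$ is
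$$\Psi_t(v)=\sup_{v'}\{z(t,v')\,v-\tau(t,v')\}.$$
A truthful buyer of type $t$ has allocation probability, payment and utility
$$x_t=\mathbb E_t[z(t,v)],\qquad P_t=\mathbb E_t[\tau(t,v)],\qquad U_t=\mathbb E_t[z(t,v)\,v]-P_t .$$

**Definition 2 (Return policy mechanism).** A mechanism is a pair $(z,\tau)$ that satisfies incentive compatibility (IC) and individual rationality (IR):
$$U_t\ge\mathbb E_t[\Psi_{t'}(v)]\quad\text{and}\quad U_t\ge0\qquad\text{for all }t,t'\in T.$$
Its revenue is $\mathrm{Rev}=\sum_tf(t)P_t$ and its allocation probability is $x=\sum_tf(t)x_t$. We write $\mathrm{OPT}$ for the supremum of the revenue.

**Definition 3 (Deterministic refund menu).** An option $(\phi,R)$ with $\phi,R\ge0$ sells the item at price $\phi+R$ and refunds $R$ upon return. We call $\phi$ the *fee*. The option gives type $t$ the utility $\mathbb E_t[(v-R)^+]-\phi$. A menu is a set of options. The buyer takes her favorite or abstains, and the seller specifies how ties are broken. We write $\mathrm{DET}$ for the supremum of the revenue over menus.

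Options that no type chooses can be deleted, so $|T|$ options always suffice. We let $\Gamma(\kappa)$ be the supremum of $\mathrm{OPT}/\mathrm{DET}$ over instances with dispersion at most $\kappa$.

### 2.2 A normalization

Adding $\min_tU_t$ to all payments preserves IC and IR and does not lower the revenue. We therefore assume that some type $t_0$ has zero utility. Then $\Psi_t(0)\le\mathbb E_{t_0}[\Psi_t(v)]\le0$ for every $t$. Define
$$\phi_t=-\Psi_t(0)=\inf_v\tau(t,v)\ge0,\qquad\psi_t=\Psi_t+\phi_t .$$
The function $\psi_t$ is convex, nondecreasing and $1$-Lipschitz, and $\psi_t(0)=0$. Hence $\psi_t(b)/b$ is nondecreasing in $b>0$ and lies in $[0,1]$.

If $z$ takes only the values $0$ and $1$, then $\psi_t(v)=(v-R)^+$ for some $R\in[0,\infty]$. Thus $\mathrm{DET}$ is the optimum over all deterministic mechanisms.

## 3 Approximately optimal deterministic mechanisms

Fix $s>1$ and a reserve $c\ge0$. The single-buyer result uses $c=0$, and Section 6 uses general $c$. For a type $t$, let
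$$y=(v-c)^+,\qquad\mu=\mathbb E_t[y],\qquad q=\Pr\nolimits_t[y>0],\qquad\lambda=\mu/q .$$
A set $\mathcal V\subseteq(0,\infty)^2$ is an *upper set* if it is closed under increasing either coordinate. For such a set, define
$$A_t(\mathcal V)=\begin{cases}\mathbb E_t\big[y\,\mathbf 1\{(\mu,y)\in\mathcal V\}\big]&\text{if }\mu>0\text{ and }(\mu/s,\lambda/s)\notin\mathcal V,\\[2pt]0&\text{otherwise.}\end{cases}$$

### 3.1 A bound on the revenue of any mechanism

**Lemma 1.** *For every mechanism there is an upper set $\mathcal V$ such that*
$$(1-1/s)\,\mathrm{Rev}\le c\,x+\sum_tf(t)A_t(\mathcal V).$$

The main idea is to compare the real buyer with fictitious binary-fit buyers. She does at least as well as one whose positive values have been replaced by their mean. A buyer whose values are $s$ times larger can imitate her and gain in proportion to her payment. Both comparisons involve only two parameters, however rich the type space is.

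*Proof.* For $w,b>0$ let
$$u(w,b)=\max\Big\{0,\ \max_{t'\in T}\Big(\frac{\psi_{t'}(b)}b-\frac{\phi_{t'}}w\Big)\Big\}.$$
When $w\le b$, the product $w\,u(w,b)$ is the utility of a buyer whose value is $b$ with probability $w/b$ and zero otherwise. By Section 2.2, $u$ takes values in $[0,1]$ and is nondecreasing in both arguments.

Fix a type $t$ with $\mu>0$. For every $t'$, IC and Jensen's inequality give
$$U_t\ge\mathbb E_t[\psi_{t'}(y)]-\phi_{t'}\ge q\,\psi_{t'}(\lambda)-\phi_{t'}.$$
Together with IR, this yields
$$U_t\ge\mu\,u(\mu,\lambda).\tag{1}$$

Next, take $t'=t$ in the definition of $u$, and read $y\,u(s\mu,sy)$ as $0$ when $y=0$. Since $\mathbb E_t[y]=\mu$ and $y\ge v-c$,
$$\mathbb E_t[y\,u(s\mu,sy)]\ \ge\ \tfrac1s\,\mathbb E_t[\Psi_t(sy)]\ \ge\ \mathbb E_t\big[z(t,v)\,y-\tfrac1s\tau(t,v)\big]\ \ge\ U_t+(1-1/s)P_t-c\,x_t .$$
Combining this with (1), we obtain
$$(1-1/s)P_t\le c\,x_t+\mathbb E_t[y\,u(s\mu,sy)]-\mu\,u(\mu,\lambda).\tag{2}$$

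For $\theta\in(0,1)$, consider the upper set $\mathcal V_\theta=\{(w,b):u(sw,sb)\ge\theta\}$. Because $u=\int_0^1\mathbf 1\{u\ge\theta\}\,d\theta$, the last two terms of (2) equal
$$\int_0^1\Big(\mathbb E_t\big[y\,\mathbf 1\{(\mu,y)\in\mathcal V_\theta\}\big]-\mu\,\mathbf 1\{(\mu/s,\lambda/s)\in\mathcal V_\theta\}\Big)\,d\theta .$$
The integrand is at most $0$ if $(\mu/s,\lambda/s)\in\mathcal V_\theta$, and it equals $A_t(\mathcal V_\theta)$ otherwise. Hence
$$(1-1/s)P_t\le c\,x_t+\int_0^1A_t(\mathcal V_\theta)\,d\theta .$$
This also holds when $\mu=0$, since then $P_t\le c\,x_t$ by IR. Average over $t$, and choose a $\theta$ at which $\sum_tf(t)A_t(\mathcal V_\theta)$ is at least its mean. ∎

### 3.2 From an upper set to a menu

For $0<\eta\le\frac12$, let
$$Z(\kappa)=1+\ln\frac{5s\kappa}{2\eta}+2\eta\Big(1+\ln\frac{5s\kappa^2}{\eta^2}\Big).$$

**Lemma 2.** *For every upper set $\mathcal V$ and every $\kappa\ge1$, there is a distribution over deterministic menus, all of whose refunds are at least $c$, with the following property. Every type with $\mathbb E_t[y^2]\le\kappa\mu\lambda$ pays at least $A_t(\mathcal V)/Z(\kappa)$ in expectation, even if she returns the item whenever she is indifferent.*

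We use the first coordinate of $\mathcal V$ as a discounted fee and the second as a refund, and multiply both by a random scale. At a moderate scale the buyer's welfare is nearly $A_t(\mathcal V)$. At a large scale her utility is nearly zero. The seller collects the difference, and a small probability of very low scales pays for the two errors.

*Proof.* Let $\delta=4\eta/5$ and $\bar\gamma=s\kappa/\delta$. Let $\overline{\mathcal V}$ be the closure of $\mathcal V$ in $[0,\infty)^2$. For $\gamma>0$, define the menu
$$M_\gamma=\{(\gamma\delta w,\ c+\gamma b):(w,b)\in\overline{\mathcal V}\}.$$
We use two measures on scales:

- $\nu_1$ has a unit atom at $\frac12$ and density $1/\gamma$ on $[\frac12,\bar\gamma]$.
- $\nu_2$ has density $\min\{2\eta,8\kappa\gamma\}/\gamma$ on $(0,\bar\gamma]$.

Their masses are $1+\ln(2\bar\gamma)$ and $2\eta\,(1+\ln(4\kappa\bar\gamma/\eta))$, which sum to $Z(\kappa)$. We draw $\gamma$ from $(\nu_1+\nu_2)/Z(\kappa)$.

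Fix a type as in the statement, and write $A=A_t(\mathcal V)$. Payments are nonnegative, so we may assume $A>0$. Let $C(r)=\mathbb E_t[(y-r)^+]$. The buyer's utility from $M_\gamma$ is
$$h(\gamma)=\max\Big\{0,\ \sup_{(w,b)\in\mathcal V}\big(C(\gamma b)-\gamma\delta w\big)\Big\}.$$
A positive supremum is attained in $\overline{\mathcal V}$, because $C$ is continuous and tends to zero. If she chooses the option given by $(w,b)$, she pays at least
$$\Pi(\gamma)=\gamma\delta w+\gamma b\Pr\nolimits_t[y>\gamma b].$$
If she abstains, set $\Pi(\gamma)=0$.

The function $h$ is convex. The convex function $\gamma'\mapsto C(\gamma'b)-\gamma'\delta w$ of her chosen option lies below $h$, touches it at $\gamma$, and has subgradient $-\Pi(\gamma)/\gamma$ there. When she abstains, the zero function plays the same role. So $\Pi(\gamma)=-\gamma h'(\gamma)$ wherever $h$ is differentiable, and
$$\int_\alpha^{\bar\gamma}\Pi(\gamma)\,\frac{d\gamma}\gamma=h(\alpha)-h(\bar\gamma)\qquad\text{for }0<\alpha\le\bar\gamma.\tag{3}$$

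*The largest scale.* Since $(\mu/s,\lambda/s)\notin\mathcal V$, every $(w,b)\in\mathcal V$ has $w>\mu/s$ or $b>\lambda/s$. In the first case, the fee $\bar\gamma\delta w$ exceeds $\mu$. In the second, $\bar\gamma b>\kappa\lambda/\delta$, and the inequality $(y-r)^+\le y^2/(4r)$ gives $C(\bar\gamma b)\le\delta\mu/4$. Therefore
$$h(\bar\gamma)\le\delta\mu/4.\tag{4}$$

*The scale $\frac12$.* Let $b^*=\inf\{b:(\mu,b)\in\mathcal V\}$, which is finite because $A>0$. Then $(\mu,b^*)\in\overline{\mathcal V}$ and $A\le\mathbb E_t[y\,\mathbf 1\{y\ge b^*\}]$. Let $c+r$ be the refund that the buyer chooses from $M_{1/2}$, with $r=\infty$ if she abstains. We claim that
$$\Pi(\tfrac12)+h(\tfrac12)=\mathbb E_t[y\,\mathbf 1\{y>r\}]\ge A-\delta\mu.\tag{5}$$
The equality follows from the definitions, and the inequality is immediate if $r<b^*$. Suppose that $r\ge b^*$. She weakly prefers her choice to the option given by $(\mu,b^*)$, so $C(r)\ge C(b^*/2)-\delta\mu/2$. Since $y\le2(y-b^*/2)$ when $y\ge b^*$,
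$$\mathbb E_t[y\,\mathbf 1\{b^*\le y\le r\}]\le2\big(C(b^*/2)-C(r)\big)\le\delta\mu .$$
This proves (5). From (3), (4), (5) and $\Pi\ge0$, we get
$$\int\Pi\,d\nu_1\ge(A-\eta\mu)^+.\tag{6}$$

*Small scales.* Let $a=\min\{A/\mu,\eta\}$ and $\alpha=a/(4\kappa)\le\frac18$. We have $b^*A\le\mathbb E_t[y^2]\le\kappa\mu\lambda$, so $qb^*\le\kappa\mu/a$. Using $C(r)\ge\mu-qr$ and the option given by $(\mu,b^*)$,
$$h(\alpha)\ge\mu-\alpha qb^*-\alpha\delta\mu\ge(\tfrac34-\tfrac\delta8)\mu .$$
By (4) and $\delta\le\frac25$, it follows that $h(\alpha)-h(\bar\gamma)\ge\mu/2$. The density of $\nu_2$ is at least $2a/\gamma$ on $[\alpha,\bar\gamma]$. So (3) gives
$$\int\Pi\,d\nu_2\ge a\mu=\min\{A,\eta\mu\}.\tag{7}$$
The right-hand sides of (6) and (7) sum to $A$. ∎

The two lemmas give our main guarantee.

**Theorem 1.** *In every instance with dispersion at most $\kappa$, with or without ordered types,*
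$$\mathrm{OPT}\le\big(9.23+\tfrac43\ln\kappa\big)\,\mathrm{DET}.$$
*In particular, $\mathrm{OPT}\le10.2\,\mathrm{DET}$ when values are MHR given fit. Moreover, $\Gamma(\kappa)\le\ln\kappa+2\ln\ln\kappa+O(1)$ as $\kappa\to\infty$.*

*Proof.* Take $c=0$. The dispersion bound says exactly that $\mathbb E_t[y^2]\le\kappa\mu\lambda$ for all $t$. Apply Lemma 2 to the set from Lemma 1. Some menu in the support earns at least the average, so
$$\mathrm{Rev}\le\frac s{s-1}\,Z(\kappa)\,\mathrm{DET}.$$
For $s=10$ and $\eta=\frac1{20}$, the factor is
$$\tfrac{10}9\Big(1+\ln(500\kappa)+\tfrac1{10}\big(1+\ln(20000\kappa^2)\big)\Big)\le9.228+\tfrac43\ln\kappa.\tag{8}$$
For $L=\ln\kappa\ge2$, take $s=L$ and $\eta=1/L$. Then $Z(\kappa)=L+2\ln L+O(1)$, and multiplying by $L/(L-1)$ adds only $O(1)$. ∎

## 4 A matching lower bound with ordered types

We now show that both terms of the asymptotic bound are necessary. For $H>1$, let $X$ have the equal-revenue distribution $\Pr[X\ge r]=1/r$ on $[1,H]$. Its mean is $\ell=1+\ln H$ and its second moment is $2H-1$.

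**Lemma 3.** *There are instances with ordered types and dispersion $(2H-1)/\ell^2$ in which $\mathrm{OPT}/\mathrm{DET}$ is at least $\ell-\varepsilon$, for any $\varepsilon>0$.*

The instance consists of blocks of types at widely separated scales. A randomized mechanism can charge a far higher price to each successive block by offering a slightly larger chance to buy. A deterministic menu cannot give a higher block a higher refund, and the varying fit probabilities keep its fees small.

*Proof.* Take positive integers $B$, $K$ and $D>H$. The types are $t=1,\dots,BK$, and type $t$ belongs to block $i=\lceil t/K\rceil$. Her value is $D^iX$ with probability $q_t=2^{t-BK}$ and zero otherwise. The survival function $S_t(r)=q_t\Pr[D^iX>r]$ is nondecreasing in $t$, so the types are ordered. The dispersion is as stated.

Type $t$ has mean $\mu_t=q_tD^i\ell$. Give her the weight $f(t)=1/(q_tD^i)=\ell/\mu_t$. We leave the weights unnormalized, which does not affect the ratio. They are rational, so duplicating types would make the type distribution uniform, as in [2].

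*A randomized mechanism.* Let $\epsilon_i=(1-1/\ell)^{B-i}$. Contract $i$ has no fee, and with probability $\epsilon_i$ it lets the buyer keep the item at price $D^i$. Consider a type in block $i$.

- Contract $i$ gives her utility $q_t\epsilon_iD^i(\ell-1)$.
- A lower contract gives at most $\epsilon_{i-1}\mu_t$, which is the same amount.
- A higher contract gives zero, because $D>H$.

So choosing contract $i$ is optimal, and
$$\mathrm{OPT}\ge K\sum_{i=1}^B\epsilon_i=K\ell\big(1-(1-1/\ell)^B\big).\tag{9}$$

*Fees in a deterministic menu.* Let type $t$ choose $(\phi_t,R_t)$, where abstaining is $(0,\infty)$. Write $C_t(R)=\mathbb E_t[(v-R)^+]$ and $u_t=(C_t(R_t)-\phi_t)/\mu_t\ge0$. The ratio $C_t(R)/\mu_t=\mathbb E[(X-R/D^i)^+]/\ell$ is nondecreasing in $t$, and $\mu_{t+1}\ge2\mu_t$. Type $t+1$ can take the option of type $t$, so
$$u_{t+1}\ge\frac{C_t(R_t)}{\mu_t}-\frac{\phi_t}{2\mu_t}=u_t+\frac{\phi_t}{2\mu_t}.$$
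The last type satisfies $u_t+\phi_t/\mu_t\le1$. Summing gives $\sum_t\phi_t/\mu_t\le2$, so fees contribute at most $2\ell$ to the revenue.

*Payments for keeping the item.* Beyond her fee, a type in block $i$ contributes at most $(R_t/D^i)\Pr[X\ge R_t/D^i]$. This is at most $\min\{1,R_t/D^i\}$, and it is zero if $R_t>HD^i$. Let $t^*$ be the first type with $R_{t^*}\le HD^{i^*}$, where $i^*$ is her block. If there is none, all these contributions vanish. Otherwise, blocks $1,\dots,i^*$ contribute at most $K$ in total.

Let $t$ be in a block $i>i^*$, and suppose that $R_t>R_{t^*}$. Adding the two IC constraints between $t$ and $t^*$ gives
$$\int_{R_{t^*}}^{R_t}\big(S_t(r)-S_{t^*}(r)\big)\,dr\le0 .$$
But the integrand is nonnegative, and it is strictly positive for $r<D^i$. Since $R_{t^*}<D^i$, this is a contradiction. Hence $R_t\le HD^{i^*}$, and block $i$ contributes at most $KHD^{i^*-i}$. Altogether,
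$$\mathrm{DET}\le2\ell+K\Big(1+\frac H{D-1}\Big).$$
Compare this with (9) and let $B$, $K$ and $D$ grow. ∎

**Theorem 2.** *For every $\kappa\ge e$, there is an instance with ordered types and dispersion at most $\kappa$ in which $\mathrm{OPT}\ge(\ln\kappa+2\ln\ln\kappa)\,\mathrm{DET}$. Consequently,*
$$\Gamma(\kappa)=\ln\kappa+2\ln\ln\kappa+O(1)\qquad\text{as }\kappa\to\infty .$$

*Proof.* Take $H=\kappa(\ln\kappa)^2/2$. Then $\ell=\ln\kappa+2\ln\ln\kappa+1-\ln2$. In particular $\ell\ge\ln\kappa$, so $(2H-1)/\ell^2\le\kappa$. Apply Lemma 3 with $\varepsilon=1-\ln2$, and combine it with Theorem 1. ∎

## 5 Setting with binary fit

Suppose that type $t$ has value $b_t>0$ with probability $q_t>0$ and value zero otherwise. The joint distribution of $(b_t,q_t)$ is arbitrary.

### 5.1 Menu size

Even here, no bounded number of options gives a constant approximation. For $t=1,\dots,m$, let $b_t=2^{-t}$, $q_t=4^{t-m}$ and $\mu_t=q_tb_t$, and give type $t$ the weight $1/\mu_t$. Offer the options $(\phi_t,R_t)=(\mu_t/2,b_t/2)$. Then
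$$\phi_{t'}+q_tR_{t'}=\mu_t\,\frac{2^{t'-t}+2^{t-t'}}2\ge\mu_t,$$
with equality for $t'=t$. So the menu extracts the full surplus $m$.

In contrast, a single option $(\phi,R)$ earns at most $\sum_{t:\mu_t\ge\phi}\phi/\mu_t+\sum_{t:b_t\ge R}R/b_t\le4$. A constant approximation therefore needs $\Omega(m)$ options. An unbounded gap for small menus is also announced in [22].

### 5.2 A better constant

In this setting a randomized contract can be converted into deterministic options directly.

**Theorem 3.** *With binary fit, $\mathrm{OPT}\le e\cdot\mathrm{DET}$.*

*Proof.* Fix a normalized mechanism. To each pair of reports $(t',v')$ associate the triple
$$(z,\phi,r)=\big(z(t',v'),\ \phi_{t'},\ \tau(t',v')-\phi_{t'}\big),$$
whose entries are nonnegative. Draw $\theta$ uniformly from $(0,1)$. Offer the closure of the set of options $\frac1{e(z-\theta)}(\phi,r)$, taken over all triples with $z>\theta$.

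Fix a type $t$, and write $q=q_t$ and $\mu=q_tb_t$. Define
$$J(w)=\max\big\{0,\ \sup\,(zw-\phi-qr)\big\},\qquad\pi_\theta=\inf_{z>\theta}\frac{\phi+qr}{z-\theta},$$
where the supremum and infimum range over triples. For $w>0$, we have $\pi_\theta<w$ if and only if $J(w)>\theta w$. Hence $\Pr[\pi_\theta<w]=J(w)/w$.

The function $J$ is convex. By IC and IR, $J(\mu)=U_t$, and the truthful triple gives a line $w\mapsto z(t,b_t)w-P_t$ that supports $J$ at $\mu$. At a point $w>\mu$ where $J$ is differentiable, the tangent has slope at least $z(t,b_t)$ and lies weakly below $J$ at $\mu$. Comparing intercepts gives $wJ'(w)-J(w)\ge P_t$.

An option $(\phi',R')$ gives this buyer the utility $\max\{\mu-\phi'-qR',\,-\phi'\}$. So if $\pi_\theta<e\mu$, she takes an option that minimizes $\phi'+qR'$ and pays $\pi_\theta/e$. Her expected payment is therefore at least
$$\frac1e\int_\mu^{e\mu}w\,d\Big(\frac{J(w)}w\Big)=\frac1e\int_\mu^{e\mu}\frac{wJ'(w)-J(w)}w\,dw\ge\frac{P_t}e .$$
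Average over $t$, and fix a $\theta$ that earns at least the mean. ∎

## 6 Setting with many buyers

Now suppose that there are several buyers and that the pairs $(t_i,v_i)$ are independent across buyers. The buyers who keep an item must form an independent set of a matroid. For example, the seller may have a limited number of identical units.

In a general mechanism, all buyers report their types, then all learn and report their values, and the seller picks a feasible set and payments. Buyers do not observe one another's reports. We require Bayesian IC and interim IR: averaging over the other buyers must give each buyer a mechanism in the sense of Definition 2. In this section, $\mathrm{OPT}$ denotes the optimal revenue of such a mechanism.

A *sequential refund mechanism* fixes an order of the buyers and a deterministic menu for each. A buyer is shown her menu if she can feasibly join the earlier buyers who kept an item. She keeps or returns her item before the next buyer is approached. Each buyer faces a decision problem of her own and so has a dominant strategy.

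We first show that the single-buyer approximation need not increase the allocation probability. Let $\Lambda=13.3+\frac43\ln\kappa$.

**Lemma 4.** *Consider one buyer with tail dispersion at most $\kappa$, and a mechanism with revenue $\mathrm{Rev}$ and allocation probability $x$. There is a deterministic menu which, when offered with a suitable probability, earns at least $\mathrm{Rev}/\Lambda$ and leaves the item with the buyer with probability at most $x$.*

*Proof.* If $x=0$, then $\mathrm{Rev}\le0$ and the empty menu suffices. Otherwise choose $c\ge0$ with $\Pr[v>c]\le x\le\Pr[v\ge c]$, where the probabilities include the draw of the type.

The first candidate is the single option $(0,c)$, offered with probability $x/\Pr[v\ge c]$, with ties broken toward keeping. It earns $cx$ and allocates with probability $x$.

For the second candidate, let $\mathcal V$ be given by Lemma 1 with this $c$. A type with $\lambda<c$ has $A_t(\mathcal V)\le\mu\le cq$. Such types contribute at most $c\Pr[v>c]\le cx$ to the sum in Lemma 1. A type with $\lambda\ge c$ satisfies
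$$\mathbb E_t[y^2\mid y>0]\le\mathbb E_t[v^2\mid v>c]\le\kappa(\lambda+c)^2\le4\kappa\lambda^2 .$$
So Lemma 2 applies to her with $4\kappa$ in place of $\kappa$. Hence some menu with refunds at least $c$ earns a revenue $\mathrm{Rev}'$ with
$$(1-1/s)\,\mathrm{Rev}\le2cx+Z(4\kappa)\,\mathrm{Rev}' .$$
Under this menu the buyer keeps the item only if $v>c$, which has probability at most $x$.

The better candidate earns at least $\mathrm{Rev}$ divided by $\frac s{s-1}(Z(4\kappa)+2)$. By (8), this divisor is at most $\Lambda$ when $s=10$ and $\eta=\frac1{20}$. ∎

To combine the menus we use the correlation gap for matroids [6,20]. It states the following. Let $(x_i)$ lie in the matroid polytope, let $w_i\ge0$, and make each element $i$ active independently with probability $x_i$. Then the heaviest independent set of active elements has expected weight at least $(1-1/e)\sum_ix_iw_i$.

**Theorem 4.** *For any number of independent buyers with tail dispersion at most $\kappa$, and any matroid, some deterministic sequential refund mechanism earns at least*
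$$\frac{1-1/e}{13.3+\frac43\ln\kappa}\ \mathrm{OPT}.$$
*When values are MHR given fit, this is at least $\mathrm{OPT}/23$.*

*Proof.* Let $\mathrm{OPT}_i(x)$ be the supremum of the revenue from buyer $i$ alone, over mechanisms with allocation probability at most $x$. The allocation probabilities of any feasible mechanism lie in the matroid polytope, so $\mathrm{OPT}\le\sup\sum_i\mathrm{OPT}_i(x_i)$ over that polytope.

Fix a point $(x_i)$ of the polytope and single-buyer mechanisms with allocation probabilities at most $x_i$ and revenues $\mathrm{Rev}_i$. Lemma 4 gives each buyer an offer with revenue $D_i\ge\mathrm{Rev}_i/\Lambda$ and allocation probability $x_i'\le x_i$. If $x_i'=0$, then $D_i=0$ and we skip the buyer. Approach the others in decreasing order of $w_i=D_i/x_i'$.

Call a buyer active if she would keep the item when reached. These events are independent and have probabilities $x_i'$. The buyers who keep an item are those chosen by the greedy algorithm on the active set, so they form a heaviest independent set. Whether buyer $i$ is reached depends only on earlier buyers. Hence the revenue is
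$$\sum_i\Pr[i\text{ is reached}]\,D_i=\sum_i\Pr[i\text{ keeps an item}]\,w_i\ge(1-1/e)\sum_iD_i .$$
The only randomness in the mechanism is whether each offer is made. Fixing these coins in the best way gives a deterministic mechanism. Finally, the divisor in the proof of Lemma 4 is strictly smaller than $\Lambda$, so it suffices to take $\sum_i\mathrm{Rev}_i$ close enough to the supremum. ∎

## 7 Setting with information design

We return to one buyer and give the seller control over what she learns. The buyer knows her type, but not a state $\omega$ that determines her value. The distribution of $\omega$ may depend on the type. She decides at the outset whether to participate.

The interaction has finitely many rounds. In each round the buyer sends a message, and the mechanism replies, possibly at random, and announces an experiment. The buyer privately observes the experiment's outcome, and she may receive exogenous signals too. Given her type, the state and the history she has seen, each signal is independent of the mechanism's coins. The mechanism observes only her messages and its own coins, and these determine the allocation and the payment. The buyer plays a best response.

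This class contains all return policy mechanisms, refunds that change as the buyer learns, and the disclosure policies of [12,15]. It excludes contracts written directly on the state, which are available in [11]. Let
$$\mathrm{NR}=\max_p\ p\cdot\Pr_t\big[\mathbb E_t[v]\ge p\big]$$
be the revenue of the best nonrefundable price, offered before the buyer learns anything beyond her type.

**Theorem 5.** *If the total dispersion is at most $\kappa$, then for every $s>1$, every mechanism in this class earns at most*
$$\frac s{s-1}\big(2+\ln(s\kappa)\big)\,\mathrm{NR}.$$
*For $\kappa=2$ and $s=5$, the factor is below $5.4$.*

The proof follows Lemma 1, with fictitious buyers who know their value and ignore all signals.

*Proof.* Call a strategy *blind* if it ignores the signals. It induces an allocation probability $z$ and an expected payment $\tau$ that depend on neither the type nor the state. Let $\mathcal B$ be the set of these pairs. Raise all payments until some type has zero utility. Then $\tau\ge0$ throughout $\mathcal B$, so
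$$u(b)=\max\Big\{0,\ \sup_{(z,\tau)\in\mathcal B}(z-\tau/b)\Big\}$$
is nondecreasing and lies in $[0,1]$.

Fix a type with mean value $\mu$, utility $U_t$ and payment $P_t$. She can play any blind strategy, so $U_t\ge\mu\,u(\mu)$. Conditional on $\omega$, her actual outcome $(z_\omega,\tau_\omega)$ belongs to $\mathcal B$, because a blind strategy can simulate the signals of that type and state with private coins. Therefore
$$\mathbb E_t[v\,u(sv)]\ge\mathbb E_t[z_\omega v-\tau_\omega/s]=U_t+(1-1/s)P_t .$$

Let $\pi_\theta=\inf\{b:u(b)\ge\theta\}$ and $N=s\kappa$. The moment bound gives $\mathbb E_t[v\,\mathbf 1\{sv\ge\pi_\theta\}]\le\mu\min\{1,N\mu/\pi_\theta\}$. Decomposing $u$ into level sets as in Lemma 1, we obtain
$$(1-1/s)P_t\le\int_0^1\mathbf 1\{\pi_\theta\ge\mu\}\ \mu\min\{1,N\mu/\pi_\theta\}\,d\theta.\tag{10}$$

Let $\nu$ have density $1/\xi$ on $[1,N]$ and density $2N/\xi^2$ on $(N,\infty)$. Its mass is $2+\ln N$. Suppose that $\rho=\pi_\theta/\mu$ is finite and at least $1$. The buyer accepts the price $\pi_\theta/\xi$ when $\xi\ge\rho$, and
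$$\int_\rho^\infty\frac{\pi_\theta}\xi\,d\nu(\xi)=\mu\min\{1,N/\rho\}.$$
This is the integrand in (10). Draw $\theta$ uniformly and $\xi$ from the normalized $\nu$, and post the price $\pi_\theta/\xi$. Every type then pays at least $(1-1/s)P_t/(2+\ln N)$ in expectation. ∎

With $s=\ln\kappa$, the factor in Theorem 5 is $(1+o(1))\ln\kappa$, and this leading term cannot be improved. Let the value be $1$ with probability $q$ and zero otherwise, where $\kappa q$ follows a fine discretization of the equal-revenue distribution on $[1,\kappa]$. The total dispersion is at most $\kappa$. As the discretization is refined, $\mathrm{NR}$ tends to $1/\kappa$, while the revenue of a fully refundable price of $1$ tends to $(1+\ln\kappa)/\kappa$.
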